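# The minimax regret of tabular RL under non-interactive local differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning with $S$ states, $A$ actions, horizon $H$ and $K$ episodes, with step-dependent dynamics and a fixed initial distribution. Each user runs a Markov policy and reports through an $\epsilon$-locally differentially private mechanism chosen before learning starts. For every fixed $A\ge2$, $\epsilon\le1$ and at least logarithmic $H$, we prove that the minimax regret is

$$\min\Big(HK,\ \frac{H^{5/2}S\sqrt K}{\epsilon}\Big)$$

up to logarithmic factors. This holds for every $K$ when $S\ge H^3$, and for every $S\ge7$ when $K\ge H^7S^2/\epsilon^2$. The previous bounds were of order $H^2S\sqrt K/\epsilon$ and $H^3S^2\sqrt K/\epsilon$, so neither was tight. The lower bound hides short combination locks along a long trajectory. The upper bound, $\tilde O(H^{5/2}S\sqrt{AK}/\epsilon)$ for all $S,A,H,K$, is achieved by a model-free algorithm that passes value estimates to the mechanism through the actions of the policy.

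## 1 Introduction

In episodic *reinforcement learning* (RL), a *decision-maker* serves a sequence of *users*. It gives each of them a policy and uses the outcome to improve the next one. When the outcome is a medical record or a browsing history, users may refuse to disclose it. *Local differential privacy* (LDP) lets them send a randomized message instead [8, 13].

The classical algorithms for tabular RL under LDP are *non-interactive*: the randomizing mechanisms are fixed in advance and only the policy adapts [6, 10, 14, 15]. The code that protects users can then be audited once. These algorithms all estimate the transition kernel, and their regret is quadratic in $S$. Richard [15] proved a lower bound linear in $S$, asked for the true rate, and suggested that a model-free method would be needed to reach it. The difficulty is that model-free methods evaluate the current value estimate at the next state, and a mechanism fixed in advance does not know that estimate.

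**Our contributions.** We determine the dependence of the minimax regret on $H$, $S$, $K$ and $\epsilon$ when the dynamics may depend on the step.

First, Theorem 1 gives a lower bound of order $H^{5/2}S\sqrt{K/A}/\epsilon$, up to logarithms. The earlier lower bounds measure the cost of comparing nearly equal actions. Ours measures the cost of exploration.

Second, Theorem 2 gives a polynomial-time algorithm with regret $\tilde O(H^{5/2}S\sqrt{AK}/\epsilon)$ and no additive term. The two theorems match for every fixed $A$. Corollary 3 covers the case in which all users must share one mechanism.

The upper bound also applies to the time-homogeneous MDPs of [15], provided the initial distribution is fixed. There it closes the gap in $S$. For two actions it leaves a factor $\sqrt H$ above the lower bound of Yang [17].

## 2 Related Work

Garcelon et al. [10] introduced regret minimization in tabular RL under LDP. For $\epsilon\le1$ they proved bounds $\Omega(H\sqrt{SAK}/\epsilon)$ and $\tilde O(H^3S^2A\sqrt K/\epsilon)$. Chowdhury and Zhou [6] and Qiao and Wang [14] obtain the same privacy term with step-dependent dynamics, which is our setting.

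The closest works are [15] and [17], both on time-homogeneous MDPs. Richard [15] proves bounds $\Omega(HS\sqrt{AK}/\epsilon)$ and $\tilde O(H^2S^2\sqrt{AK}/\epsilon)$, and allows the initial distribution to vary. We borrow three choices from his algorithm: policies are deterministic, a message concerns one step, and it uses optimized unary encoding [16]. Yang [17] raises the lower bound to $\Omega(H^2S\sqrt K/\epsilon)$ for $A=2$, $S\gtrsim H^4$ and $K\gtrsim S^2H^{10}/\epsilon^2$. Like Yang, we hide random labels from the mechanism and charge deviations from prescribed actions to the regret. Hiding a mask from non-interactive mechanisms goes back to [13], and our $\chi^2$ bound on a private channel follows [1, 8]. Zhuo et al. [19] show that observing only the return forces regret exponential in $H$, so a mechanism must report something more.

Our algorithm also uses tools from non-private RL. These are optimistic Q-learning [11], reference value functions [18], the law of total variance [4], training from a fixed roll-in distribution [2, 12], and one online learner per state [9]. Dyadic estimation of a distribution function under LDP appears in [7].

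## 3 Episodic Tabular RL under Non-Interactive LDP

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\nu(f)=\int f\,d\nu$, and $\mathcal B(p)$ is the Bernoulli law. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(SAHK)$. Throughout, $A\ge2$ and $0<\epsilon\le1$.

**Interaction and value functions.** An MDP has states $[S]$, actions $[A]$ and an initial distribution $\rho$. At each step $h\in[H]$ it has a kernel $P_h$ and rewards in $[0,1]$ with mean $r_h$. As in [15, 17], policies are Markov: $\pi=(\pi_h:[S]\to\Delta([A]))_{h\in[H]}$. A policy generates a trajectory $\tau=(S_1,A_1,R_1,\dots,S_{H+1})$. Its expected total reward is $V^\pi(\rho)$, and the optimal value is $V^*(\rho)$.

**Private interaction and regret.** A mechanism $\mathcal M$ maps a trajectory to a random message. It is $\epsilon$-LDP if
$$\mathbb P(\mathcal M(\tau)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(\tau')\in E)\qquad\text{for all }\tau,\tau',E.$$
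Before the first episode, the decision-maker draws a random seed and fixes $\epsilon$-LDP mechanisms $\mathcal M^1,\dots,\mathcal M^K$. In episode $k$ it chooses $\pi^k$ from the seed and the earlier messages. User $k$ runs $\pi^k$ and returns $\mathcal M^k(\tau^k)$. The minimax regret is
$$\mathfrak R=\inf\ \sup_{\text{MDP}}\ \mathbb E\sum_{k=1}^K\big(V^*(\rho)-V^{\pi^k}(\rho)\big),$$
where the infimum is over mechanisms and algorithms. This protocol includes UCBVI-OUE [15], whose mechanism depends on a random step announced by the decision-maker. We write $\mathfrak R^{\rm single}\ge\mathfrak R$ for the minimax regret when $\mathcal M^1=\dots=\mathcal M^K$.

## 4 Private Tabular Reinforcement Learning

### 4.1 Lower bound

**Theorem 1.** *Assume $S\ge7$ and $H\ge C\log(SAH)$. Then*
$$\mathfrak R\ge c\min\bigg(\frac KH,\ \frac{H^{5/2}S\sqrt{K/A}}{\epsilon\log^2(SAH)}\bigg).$$
*If $S\ge H^3$, the term $K/H$ can be replaced by $HK$.*

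*Proof sketch (see Appendix A for the full proof).* We ignore logarithms and take $A=2$. Users follow a path on which each state has one safe action, chosen at random. At each of about $H$ times, a user enters a short combination lock with probability $q$. A wrong action in the lock returns her to the path. Opening a lock may be worth order $H$, so ignoring the locks costs $H^2q$ per episode.

Until a lock is partly learned, it opens too rarely for rewards to be informative. The mechanism cannot tell lock states from path states, so it must spread its sensitivity over all the locks. One message then carries about $\epsilon^2q^2/S$ nats on the $SH$ keys in total. Most locks therefore stay closed when $q\approx S\sqrt{H/K}/\epsilon$, and the regret is of order $H^2qK$. ∎

### 4.2 Upper bound

Here and in Appendix B, rewards are divided by $H$, so that values lie in $[0,1]$. A *cell* is a pair $x=(h,s)$. Functions on cells vanish at step $H+1$. We write $PW(x,a)$ and $\mathrm{Var}_W(x,a)$ for the mean and variance of $W$ at the next cell, and $W(\rho)$ for its mean at the first cell.

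**The mechanism.** For $h\in[H]$, the mechanism $\mathcal M_h$ draws $B\sim\mathcal B(\sum_{i\ge h}R_i)$ and sets $B'=\mathbf 1\{A_{h+1}=1\}$, with $B'=0$ if $h=H$. It applies optimized unary encoding (OUE) to the one-hot vector of $(S_h,B,B')$. That is, independently across coordinates, a one is replaced by a draw from $\mathcal B(1/2)$ and a zero by a draw from $\mathcal B(1/(e^\epsilon+1))$. This is $\epsilon$-LDP [16].

Debiasing and adding coordinates gives unbiased estimates $\hat D(s)$, $\hat B(s)$ and $\hat B'(s)$ of
$$\mathbf 1\{S_h=s\},\qquad \mathbf 1\{S_h=s\}B,\qquad \mathbf 1\{S_h=s\}B'.$$
Each is at most $24/\epsilon$ in absolute value. Users apply $\mathcal M_1,\dots,\mathcal M_H$ cyclically, and we call one cycle of $H$ episodes a *sweep*.

**The idea.** The algorithm keeps a decreasing optimistic value table $W_k$ and must estimate $r+PW_k$. It can measure a function of $S_{h+1}$ by encoding that function in the action $A_{h+1}$. Such a signal may ruin the episode, so it is affordable only for small functions. We therefore use the decomposition
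$$r+PW_k=Q^\mu+P(W^\circ-V^\mu)-P(W^\circ-W_k).$$
Here $W^\circ$ is the table at the start of the current phase, and $\mu$ is a good reference policy with $Q^\mu=r+PV^\mu$. The first term is read from returns. The other two are small and are signalled.

The last term drifts as $W_k$ decreases. Q-learning handles this drift by forgetting all but a $1/H$ fraction of its data, which costs a factor $\sqrt H$. We instead track the distribution function of $W^\circ-W_k$ at the next cell, with a separate time window for each threshold.

**Trackers.** Let $y_j\in[0,2]$ be nondecreasing. Suppose that in certain *active* rounds $j$ we receive estimates $\hat d_j$ of a weight $d_j\in[0,1]$ and $\hat z_j$ of $d_jy_j$. Given a radius function $\beta$, the *lower tracker* is
$$\underline y_k=\max_I\ \frac{\sum_{j\in I}\hat z_j-\beta(|I|)}{\sum_{j\in I}\hat d_j+2\beta(|I|)},\quad\text{clipped to }[0,2].\tag{1}$$
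The maximum is over nonempty sets $I$ of consecutive active rounds before $k$ for which the denominator is positive. It is $0$ if there is no such set. The *upper tracker* of a nonincreasing sequence $y$ is $2$ minus the lower tracker of $2-y$, fed with $2\hat d_j-\hat z_j$.

**Parameters.** Let $T$ and $G$ be the least powers of two with $T\ge K/H+1$ and $G\ge\max(1,\sqrt{T/A})$. Let $\Lambda=\log_2(4G)$, and let $\iota=C_1\log(SAHK)$ for a large constant $C_1$. For $t\in[2G]$, put
$$\sigma=\frac{\iota^2\sqrt{AT}}\epsilon,\qquad\beta(n)=\frac{\iota^2\sqrt n}{\epsilon},\qquad\beta_t(n)=\frac{\iota^2}\epsilon\Big(\sqrt{\frac{2Gn}t}+\frac{2G}t\Big).$$

**An exploration round.** Round $k$ has a deterministic policy $\pi_k$, which visits cell $x$ with probability $d_k(x)$. It also has two functions $Z_k,Y_k$ with values in $[0,2]$, where $GY_k$ is integer-valued. Let $F_{k,t}(x,a)$ be the probability that $GY_k\ge t$ at the next cell.

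The round consists of four sweeps. Episode $h$ of each sweep follows $\pi_k$, except as stated below, and uses fresh random draws. To *signal* $+1$ or $-1$ means to play action $1$ or $2$ at step $h+1$. Write $x=(h,s)$ and $a=\pi_k(x)$.

1. Follow $\mu$ from step $h$ on. Then $\hat D(s)$ has mean $d_k(x)$, and $\hat B(s)$ has mean $d_k(x)V^\mu(x)$.
2. Follow $\mu$ from step $h+1$ on. Then $\hat B(s)$ has mean $d_k(x)Q^\mu(x,a)$.
3. Draw a fair sign $\xi$ and $u$ uniform on $[0,2]$. Signal $\xi$ at the states where $Z_k>u$. Then $4\xi\hat B'(s)$ has mean $d_k(x)PZ_k(x,a)$.
4. Draw $\ell$ uniform on $\{0,\dots,\Lambda-1\}$, $u$ uniform on $[2G]$, and a fair sign $\xi_D$ for each dyadic interval $D\subset\{0,\dots,4G-1\}$ of length $2^\ell$. At the states where $GY_k\ge u$, signal the sign of the interval containing $GY_k$. The dyadic decomposition of $\{t,\dots,4G-1\}$ has at most one interval $D$ of length $2^\ell$. Then
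$$\frac{4G\Lambda}{t}\,\mathbf 1\{u\le t\}\,\xi_D\,\hat B'(s),\tag{2}$$
taken to be $0$ if there is no such $D$, has mean $d_k(x)F_{k,t}(x,a)$.

The four sweeps feed, in order, a lower tracker $\underline V_k(x)$, upper trackers $\bar Q_k(x,a)$ and $\bar Z_k(x,a)$, and lower trackers $\underline F_{k,t}(x,a)$. All use the weight estimate $\hat D(s)$ of the first sweep. A tracker indexed by $(x,a)$ is active when $\pi_k(x)=a$, and $\underline V$ is always active. The radius is $\beta_t$ for $\underline F_{k,t}$ and $\beta$ for the others.

> **Algorithm 1: Optimistic value iteration with signalling and OUE (Signal-OUE)**
>
> Set $W_0(h,s)=1+(H-h+1)/H$ and let $\mu$ be any policy. For each phase $p=0,\dots,\log_2T-1$, stopping after $K$ episodes:
>
> **Start.** Set $W^\circ=W_{2^p-1}$ and $N=2^{p+1}-1$. Restart all trackers.
>
> **Exploration.** For $k=2^p,\dots,N$:
>
> - Set $U_k=\bar Q_k+\bar Z_k-\frac1G\sum_{t=1}^{2G}\underline F_{k,t}$ and $\pi_k(x)\in\arg\max_aU_k(x,a)$.
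> - Set $b_k(x)=4\sigma/(\max(\hat n_k(x),0)+\sigma)$, where $\hat n_k(x)$ is the sum of the estimates of $d_1(x),\dots,d_{k-1}(x)$.
> - Let $w$ be the least nonnegative point of $W_0(x)+\frac1G\mathbb Z$ that is at least $U_k(x,\pi_k(x))+b_k(x)$. Set $W_k(x)=\min(W_{k-1}(x),w)$.
> - Run an exploration round with $Y_k=W^\circ-W_k$ and $Z_k=(W^\circ-\underline V_k)_+$.
>
> **Training.** Start a copy of Exp3.P [3] with horizon $N$ at every cell. For $i=1,\dots,N$:
>
> - Each cell draws an action. This defines a policy $\mu_i$.
> - Run one sweep. Episode $h$ follows a uniform draw from $\pi_1,\dots,\pi_N$ before step $h$, and follows $\mu_i$ from step $h$ on. Cell $(h,s)$ receives the gain $\frac12+\frac\epsilon{48}\hat B(s)$.
>
> The next reference $\mu$ is a uniform draw from $\mu_1,\dots,\mu_N$, made afresh in each episode.

**Theorem 2.** *For every MDP and every $K$, the regret of Algorithm 1, in the original reward scale, is $\tilde O(H^{5/2}S\sqrt{AK}/\epsilon)$.*

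*Proof sketch (see Appendix B for the full proof).* The main step is Lemma 8. It shows that the cumulative error of the threshold trackers at a cell is $\tilde O(\sigma)$ plus a small multiple of the cumulative variance of $Y_k$. Along a trajectory, these variances add up to at most $4(W^\circ-V^{\pi_k})(\rho)$. The probability of a signal and the loss from switching to $\mu$ are controlled by the same quantity. A recursion over phases bounds its sum over rounds by $\tilde O(SH\sigma)$. Each round has $4H$ episodes, and restoring the reward scale gives another factor $H$. ∎

Fix $A$, and assume $S\ge7$ and $H\ge C\log(SAH)$. If $S\ge H^3$ or $K\ge H^7S^2/\epsilon^2$, Theorems 1 and 2 give
$$\mathfrak R=\tilde\Theta\bigg(\min\Big(HK,\ \frac{H^{5/2}S\sqrt K}\epsilon\Big)\bigg).$$

**Corollary 3.** *With one mechanism shared by all users,*
$$\mathfrak R^{\rm single}=\tilde O\bigg(\min\Big(\frac{H^{5/2}S\sqrt{AK}}\epsilon+K,\ \frac{H^3S\sqrt{AK}}\epsilon\Big)\bigg).$$

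The proof is in Appendix C. A single mechanism thus always gives regret linear in $S$. For fixed $A$, it matches Theorem 1 when $S\ge H^3$ and $K\le H^5S^2/\epsilon^2$.

## 5 Conclusion and future work

With a fixed number of actions, the minimax regret of Markov policies under non-interactive LDP scales as $H^{5/2}S\sqrt K/\epsilon$. The second factor $S$ in earlier upper bounds can be removed without interactive mechanisms, while the exponent $5/2$ cannot be lowered.

Several questions remain. Our two bounds differ by a factor $A$. Our hard instances have step-dependent dynamics, so in the time-homogeneous regime of [17] the exponent of $H$ is only known to lie in $[2,5/2]$. Our upper bound needs a fixed initial distribution. Finally, the lower bound uses the Markov property of policies in an essential way: a policy with memory could record in its last action whether it met a lock. Memory does not increase the optimal value, but it may reduce the cost of privacy.

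## A Proof of Theorem 1

### A.1 The instances

Let $C_0$ be a large constant and $c_0$ a small one. The constants $C$ in Lemma 4 and in (7) depend on neither. Put
$$n=\Big\lfloor\frac{S-3}2\Big\rfloor,\qquad L=\lceil C_0\log(SAH)\rceil,\qquad m=\Big\lfloor\frac H{2L}\Big\rfloor,\qquad H'=H-mL.$$
Then $n\ge\max(2,S/4)$, $m\ge H/(4L)$ and $H'\ge H/2$. Let $q_0=1/(2m)$ if $S\ge H^3$ and $q_0=1/(Hm^2)$ otherwise. Set
$$q=\min\Big(q_0,\ \frac{c_0n}\epsilon\sqrt{\frac m{ALK}}\Big).$$
It suffices to prove that the regret is at least $cHmqK$.

Identify the actions with $\mathbb Z_A$. The reachable states are the pairs in $[n]\times\{0,1\}$ and three absorbing states *good*, *bad* and *end*. The first $mL$ steps form $m$ blocks of length $L$. An instance $\omega$ consists of the following independent uniform labels:

- for each $h\le mL$ and $i\in[n]$, a bit $b_h(i)$, a safe action $u_h(i)$ and a key $\theta_h(i)\in\mathbb Z_A$;
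- for each block $j$, a bit $\zeta_j$.

At step $h\le mL$, a user who is not absorbed has a fresh uniform *index* $i\in[n]$. She is either *on the path*, in state $(i,b_h(i))$, or *in the lock*, in state $(i,1-b_h(i))$. The dynamics are as follows.

- She starts each block in the lock with probability $q$, and on the path otherwise. For the first block this defines $\rho$.
- On the path, action $u_h(i)$ keeps her on the path. Any other action makes her *fall* to *bad*.
- In the lock, action $\theta_h(i)$ keeps her in the lock. Any other action moves her to the path.
- If she starts block $j$ in the lock, plays all $L$ keys, and $\zeta_j=1$, she moves to *good*. Otherwise, unless she has fallen, she starts the next block, or moves to *end* if $j=m$.

Rewards are paid only after step $mL$. Then *good* pays $1$, and *end* pays $1/2$ for action $0$. All other rewards are zero.

Let $\lambda(\pi)$ be the probability that the user *deviates*, meaning that she falls or plays a nonzero action in *end*. Let
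$$p_j(\pi)=\prod_{h\in\text{block }j}\ \frac1n\sum_{i=1}^n\pi_h\big(\theta_h(i)\mid(i,1-b_h(i))\big)$$
be the probability of playing all the keys after entering lock $j$.

Under $\pi$, the state *good* is reached with probability at most $q\sum_j\zeta_jp_j(\pi)$. A user who does not reach it earns at most $H'/2$, and at most $H'/2-1/2$ if she deviates. The policy that plays the keys and never deviates reaches *good* with probability $1-(1-q)^{\sum_j\zeta_j}\ge\frac34q\sum_j\zeta_j$, because $qm\le1/2$. Hence
$$V^*(\rho)-V^\pi(\rho)\ge\frac{\lambda(\pi)}2+\frac{H'q}2\sum_{j=1}^m\zeta_j\Big(\frac34-p_j(\pi)\Big).\tag{3}$$

### A.2 Sensitivity of a fixed function to the keys

Let $P_\omega^\pi$ be the law of the trajectory. Let $\omega^{h,i,v}$ be the instance obtained by adding $v$ to $\theta_h(i)$. For a function $f$ of the trajectory, define
$$\mathcal I_f(\omega,\pi)=\sum_{j:\zeta_j=0}\ \sum_{h\in\text{block }j}\ \sum_{i=1}^n\frac1A\sum_{v\in\mathbb Z_A}\big(P_\omega^\pi(f)-P^\pi_{\omega^{h,i,v}}(f)\big)^2.$$

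**Lemma 4.** *For every $f$ with $|f|\le1$, there is a function $\Xi_f(\omega)\ge0$ with $\mathbb E\,\Xi_f\le C$ such that, for all $\omega$ and all policies $\pi$,*
$$\mathcal I_f(\omega,\pi)\le\frac{CAL^2q^2}n\Big(\Xi_f(\omega)+\mathbf 1\{S<H^3\}\big(m\lambda(\pi)+m^2q\big)\Big).$$

The bound holds for all policies at once, so $\pi$ may depend on $\omega$.

*Proof.* **Step 1: reduction to one block.** A *word* is an element of $([n]\times\{0,1\}\times\mathbb Z_A)^L$, read as the states and actions of a block. Let $\mathsf U$ be the uniform law on words.

Let $a_j$ be the probability of starting block $j$ unabsorbed. Blocks with $a_j=0$ contribute nothing. Let $\phi_j$ be the probability of falling in block $j$ after starting it on the path. The probability of falling after starting it in the lock is at most $\phi_j$. A user falls at most once, so
$$\sum_ja_j\phi_j\le\frac1{1-q}\le2.\tag{4}$$

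Draw a prefix from the law of the trajectory before block $j$, conditioned on starting that block unabsorbed. Independently, draw a suffix from the law of the trajectory of a user who moves on from block $j$. Let $g_j(w)$ be the mean of $f(\text{prefix},w,\text{suffix})$. Since $\pi$ is Markov, $g_j(w)$ is the conditional mean of $f$ for a user who produces $w$ in block $j$ and moves on. For a given $\pi$, it does not depend on the labels of block $j$.

We now define laws on words that do not depend on $\pi$. In all of them the indices are independent and uniform.

- Under $\nu_j^0$, the user stays on the path and plays the safe actions.
- In *scenario* $(\ell,e)\in[L]\times\mathbb Z_A$, she is in the lock for the first $\ell$ steps. She plays the key at the first $\ell-1$ steps and the key plus $e$ at the $\ell$-th. She is then on the path and plays the safe actions.
- The law $\nu^{h,v}$ is the average of the $LA$ scenarios, computed after adding $v$ to all the keys of step $h$.
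- The law $\bar\nu_j$ is the average of $(\nu^{h,0}+\nu^{h,v})/2$ over $h$ in block $j$ and $v\in\mathbb Z_A$.

These laws depend only on the labels of block $j$. Averaging over those labels gives $\mathbb E\nu_j^0=\mathbb E\bar\nu_j=\mathsf U$.

Fix $j$ with $\zeta_j=0$, a step $h$ in block $j$, a shift $v$, and any $c_j\in[-1,1]$. Let $E_i$ be the event of being in the lock with index $i$ at step $h$. Trajectories outside $E_i$ have the same probability under $\omega$ and $\omega^{h,i,v}$. Therefore
$$P_\omega^\pi(f)-P^\pi_{\omega^{h,i,v}}(f)=\delta_{i,0}-\delta_{i,v},\qquad\delta_{i,v}:=P^\pi_{\omega^{h,i,v}}\big((f-c_j)\mathbf 1_{E_i}\big).$$

The number $\delta_{i,v}$ is unchanged if all the keys of step $h$ are shifted by $v$. In that shifted instance, condition on starting block $j$ in the lock, which has probability $qa_j$. The events $E_i$ are then disjoint, and each has probability at most $1/n$. The law of the word, restricted to not falling, is at most $LA\,\nu^{h,v}$. Applying Cauchy–Schwarz to the conditional mean of $f-c_j$ given the block, we get
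$$\sum_i\delta_{i,v}^2\le\frac{q^2a_j}n\Big(LA\,\nu^{h,v}\big((g_j-c_j)^2\big)+4\phi_j\Big).$$
Average over $v$, sum over $h$ and $j$, and use (4). This gives
$$\mathcal I_f(\omega,\pi)\le\frac{CAL^2q^2}n(1+\Sigma),\qquad\Sigma:=\sum_{j=1}^ma_j\,\bar\nu_j\big((g_j-c_j)^2\big).\tag{5}$$
It remains to choose the $c_j$ and bound $\Sigma$.

**Step 2: the case $S<H^3$.** Define $g_j^0$ like $g_j$, but for a user who, outside block $j$, never enters a lock and never deviates. This function depends neither on $\pi$ nor on the labels of block $j$. The two laws of the prefix and suffix dominate a common measure of mass at least $1-\lambda(\pi)-mq$. Hence $|g_j-g_j^0|\le2(\lambda(\pi)+mq)$. With $c_j=\mathsf U(g_j)$, we obtain
$$\Sigma\le2\Xi+C\big(m\lambda(\pi)+m^2q\big),\qquad\Xi:=\sum_j\bar\nu_j\big((g_j^0-\mathsf U(g_j^0))^2\big).$$
Since the labels of different blocks are independent, $\mathbb E\,\Xi=\sum_j\mathbb E\,\mathrm{Var}_{\mathsf U}(g_j^0)$.

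Consider the quadratic form $g\mapsto\mathbb E[\nu_j^0(g)^2]$ on $L^2(\mathsf U)$. For a single step, write $g=\bar g+g_1+g_2$. Here $\bar g$ is constant, $g_1$ is a centered function of the index, and $g_2$ has mean zero given the index. The form then equals $\bar g^2+\|g_2\|^2/n$. For $L$ steps it is the tensor power of this form, so it is at most $\|g\|^2/n$ on centered functions. As $n\ge2$,
$$\mathbb E\,\mathrm{Var}_{\nu_j^0}(g_j^0)\ge\tfrac12\,\mathbb E\,\mathrm{Var}_{\mathsf U}(g_j^0).$$
Under the product law $\bigotimes_j\nu_j^0$, the centered functions $g_j^0$ are projections of $f$ on mutually orthogonal subspaces. Thus $\sum_j\mathrm{Var}_{\nu_j^0}(g_j^0)\le1$, and $\mathbb E\,\Xi\le2$. Take $\Xi_f=1+\Xi$.

**Step 3: the case $S\ge H^3$.** Let $c_j$ be the mean of $f$ given that the user starts block $j$ unabsorbed. Let $D_j$ be the increment of the Doob martingale of $f$ under $P_\omega^\pi$ when the states and actions of block $j$ are revealed. Then $\sum_jP^\pi_\omega(D_j^2)\le1$.

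For a user who starts block $j$ on the path, the law of the word restricted to not falling is a measure $\nu'\le\nu_j^0$ of mass $1-\phi_j$. For a word $w$ in its support, $g_j(w)-c_j$ is the average of $D_j$ over the prefix. Jensen's inequality gives
$$a_j(1-q)\,\nu'\big((g_j-c_j)^2\big)\le P^\pi_\omega(D_j^2).$$
Together with (4), this yields
$$\sum_ja_j\,\nu_j^0\big((g_j-c_j)^2\big)\le\sum_j\big(2P^\pi_\omega(D_j^2)+4a_j\phi_j\big)\le10.$$

To pass from $\nu_j^0$ to $\bar\nu_j$, let $\mathcal G_j$ consist of the constant $1$ and the functions $w\mapsto f(\text{prefix},w,\text{suffix})$, over all prefixes and suffixes. This class does not depend on $\omega$, and $\log|\mathcal G_j|\le CH\log(SA)$. For every policy, $g_j-c_j$ is a linear combination of its members with total absolute weight at most $2$. Hence
$$\Sigma\le10+4\Xi,\qquad\Xi:=\sum_j\max_{\gamma,\gamma'\in\mathcal G_j}\big|(\bar\nu_j-\nu_j^0)(\gamma\gamma')\big|.$$
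Each quantity $(\bar\nu_j-\nu_j^0)(\gamma\gamma')$ has mean zero. It is a function of $nL$ independent triples $(b_h(i),u_h(i),\theta_h(i))$, and changing one triple changes it by at most $4/n$. McDiarmid's inequality and the sub-Gaussian maximal inequality give
$$\mathbb E\,\Xi\le Cm\sqrt{\frac{LH\log(SA)}n}\le C\sqrt{\frac{H^3\log(SA)}{Ln}}\le C.$$
Take $\Xi_f=1+\Xi$. ∎

### A.3 End of the proof

We bound the regret averaged over $\omega$, so we may fix the seed. Let $\bar\lambda=\frac1K\sum_k\mathbb E\lambda(\pi^k)$. If $\bar\lambda\ge Hmq$, then (3) gives regret at least $\frac38HmqK$. We may therefore assume $\bar\lambda<Hmq$. When $S<H^3$, this implies $m\bar\lambda+m^2q\le2$.

**The messages carry little information.** Let $\eta_k$ be the law of $\mathcal M^k(\tau_0)$ for a fixed trajectory $\tau_0$. By privacy, the density of $\mathcal M^k(\tau)$ with respect to $\eta_k$ is at least $e^{-\epsilon}$. At a message $y$, it has the form $1+(e^\epsilon-1)f_{k,y}(\tau)$ with $|f_{k,y}|\le1$. Bounding the KL divergence by the $\chi^2$ divergence gives, for any two trajectory laws $P$ and $P'$,
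$$D_{\rm KL}(P\mathcal M^k\,\|\,P'\mathcal M^k)\le9\epsilon^2\int\big(P(f_{k,y})-P'(f_{k,y})\big)^2\,d\eta_k(y).\tag{6}$$

Let $I_j$ be the mutual information between the keys of block $j$ and the messages, given $\zeta_j=0$ and all the other labels. The keys are independent, so $I_j$ is at most the sum, over the keys of the block, of the information on that key given all the others. By convexity,
$$I_j\le\mathbb E\Big[\sum_{h\in\text{block }j}\sum_i\frac1A\sum_vD_{\rm KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^{h,i,v}})\ \Big|\ \zeta_j=0\Big],$$
where $\mathbb P_\omega$ is the law of the messages. The functions $f_{k,y}$ are fixed in advance, so Lemma 4 applies to each of them. The chain rule and (6) give
$$\sum_jI_j\le18\epsilon^2\sum_k\int\mathbb E\,\mathcal I_{f_{k,y}}(\omega,\pi^k)\,d\eta_k(y)\le\frac{C\epsilon^2KAL^2q^2}n\le Cc_0^2\,mnL.\tag{7}$$

**Locks with $\zeta_j=0$ stay closed.** Let $\mathcal O_j$ be the event $\sum_kp_j(\pi^k)>Ke^{-L/6}$. Suppose first that the keys of block $j$ are redrawn independently of the policies and the other labels. If $X_1,\dots,X_n\in[0,1]$ are independent with means at most $1/2$, then
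$$\mathbb E\Big(\frac1n\sum_iX_i\Big)^n\le\prod_i\mathbb E\,e^{X_i-1}\le\Big(\frac{1+e^{-1}}2\Big)^n\le e^{-n/3}.$$
Hence $\mathbb E\,p_j(\pi^k)^n\le e^{-nL/3}$. By the inequalities of Jensen and Markov, $\mathcal O_j$ then has probability at most $e^{-nL/6}$.

Now apply the inequality $P(E)\log(1/Q(E))\le D_{\rm KL}(P\|Q)+\log2$ to the true and redrawn laws. With (7), it gives
$$\frac1m\sum_j\mathbb P(\mathcal O_j\mid\zeta_j=0)\le\frac{6(Cc_0^2nL+\log2)}{nL}\le\frac1{16}$$
when $c_0$ is small and $C_0$ is large.

**Locks with $\zeta_j=1$ stay closed.** Fix all labels except $\zeta_j$. Keep the message of episode $k$ only if $\sum_{k'\le k}p_j(\pi^{k'})\le Ke^{-L/6}$. This condition is determined by the earlier kept messages, and $\mathcal O_j$ is a function of the kept messages.

Changing $\zeta_j$ changes the trajectory law by at most $qp_j(\pi^k)$ in total variation. By (6), the divergence between the two laws of the kept messages is at most
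$$36\epsilon^2q^2Ke^{-L/6}\le36n^2me^{-L/6}\le\frac1{128}$$
when $C_0$ is large. Pinsker's inequality gives $\frac1m\sum_j\mathbb P(\mathcal O_j\mid\zeta_j=1)\le1/8$. Therefore
$$\frac1{mK}\sum_{j,k}\mathbb E\big[p_j(\pi^k)\mid\zeta_j=1\big]\le\frac18+e^{-L/6}\le\frac14.$$
By (3), the regret is at least $H'qmK/8$. ∎

## B Proof of Theorem 2

If $K<HA$, the trivial bound $HK$ suffices. Assume $K\ge HA$, so that $T\le4K/H$ and $G\le2\sqrt{T/A}$. The regret of each episode is nonnegative, so we may let the algorithm complete all its phases. Write $n_k(x)=\sum_{j<k}d_j(x)$.

### B.1 Concentration

We first check the means claimed for sweeps 3 and 4. In both, $(S_h,S_{h+1})$ has its law under $\pi_k$ and is independent of the random draws.

In sweep 3, $\mathbb E[\xi B'\mid S_h,S_{h+1},u]=\frac12\mathbf 1\{Z_k>u\}$, and averaging over $u$ gives $Z_k/4$.

In sweep 4, condition on $\ell$ and on $u\le t$, which has probability $t/(2G)$. If $GY_k\in D$ at the next cell, the user signals $\xi_D$ and $\xi_DB'$ has mean $1/2$. Otherwise $B'$ is independent of $\xi_D$ and the mean is $0$. Averaging over $\ell$ shows that (2) has mean $d_k(x)F_{k,t}(x,a)$. Its absolute value is at most $CG\Lambda/(t\epsilon)$, and its second moment is at most $CG\Lambda^2/(t\epsilon^2)$. All the other estimates are bounded by $C/\epsilon$.

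Whether a round is active is known before it is played. Apply Freedman's inequality, with a union bound over trackers, first rounds and cardinalities. With probability at least $1-1/(2K)$, the following holds.

> **(E1)** For every tracker and every set $I$ of consecutive active rounds, both sums in (1) are within the radius of the sums of their conditional means. Moreover, $|\hat n_k(x)-n_k(x)|\le\sigma$ for all $k$ and $x$.

Next consider a training stage and a cell $x$. The vector $Q^{\mu_i}(x,\cdot)$ does not depend on $\mu_i(x)$. Given the past and the draws of the other cells, the gain of action $a$ lies in $[0,1]$ and has mean
$$\frac12+\frac\epsilon{48}\cdot\frac{n_{N+1}(x)}N\,Q^{\mu_i}(x,a).$$
We may view these gains as drawn, for all $a$, by an adaptive adversary before $x$ acts. Against such an adversary, the regret of suitably tuned Exp3.P is at most $5.15\sqrt{NA\log(A/\delta)}$ with probability $1-\delta$ [5, Theorem 3.2].

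Take $\delta=1/(4SHKT)$, and use Azuma's inequality to replace the gains by their means. With probability at least $1-1/(2K)$, the following holds after every training stage, where $V^\mu=\frac1N\sum_iV^{\mu_i}$.

> **(E2)** For all $x$ and $a$, $\ n_{N+1}(x)\big(Q^\mu(x,a)-V^\mu(x)\big)\le\sigma$.

The failure of (E1) or (E2) adds at most $1$ to the normalized regret. From now on we assume both. In particular,
$$\frac{2\sigma}{n_k(x)+\sigma}\le b_k(x)\le\frac{8\sigma}{n_k(x)+\sigma}.\tag{8}$$

**Lemma 5.** *Consider a lower tracker with radius $\beta$ and set of active rounds $\mathcal K$. Then $\underline y_k$ is nondecreasing and $\underline y_k\le y_k$. For every interval $J$ of rounds in the phase,*
$$\sum_{k\in J\cap\mathcal K}d_k(y_k-\underline y_k)\le\sum_{k\in J\cap\mathcal K}d_k(y_k-y_{\min J})+\iota\,\beta(|J\cap\mathcal K|).$$
*The symmetric statement holds for upper trackers.*

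*Proof.* The maximum in (1) is over a growing family, so $\underline y_k$ is nondecreasing. By (E1), the numerator is at most $y_k\sum_Id_j$ and the denominator exceeds $\sum_Id_j$. Hence $\underline y_k\le y_k$.

Let $k\in J\cap\mathcal K$, and let $I$ be the set of earlier elements of $J\cap\mathcal K$. Put $\Delta=\sum_Id_j$ and $\bar\beta=\beta(|J\cap\mathcal K|)\ge1$. By (E1),
$$\underline y_k\ge\frac{\Delta\,y_{\min J}-2\bar\beta}{\Delta+3\bar\beta}\ge y_{\min J}-\frac{8\bar\beta}{\Delta+3\bar\beta}.$$
The first inequality is trivial when the numerator is negative, in particular when $I$ is empty. Multiply by $d_k\le1$ and sum over $k$. Comparison with an integral bounds the total of the last terms by $16\bar\beta\log(1+T)\le\iota\bar\beta$. ∎

Within a phase, $V^\mu$ and $Q^\mu$ are constant, $Z_k$ is nonincreasing and $Y_k$ is nondecreasing. Lemma 5 therefore applies to all our trackers.

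### B.2 Optimism and the reference policy

**Lemma 6.** *For all $k,x,a$, we have $W_k(x)\ge(r+PW_k)(x,a)$, and hence $W_k\ge V^*$. In every phase, $V^*-V^\mu\le W^\circ-V^*$ at every cell.*

*Proof.* By Lemma 5, $Z_k\ge W^\circ-V^\mu$. Since $\frac1G\sum_tF_{k,t}=PY_k$, the same lemma gives
$$U_k\ge Q^\mu+PZ_k-PY_k\ge r+PW_k.$$
If $W_k(x)=W_0(x)$, then $W_k(x)\ge(r+PW_0)(x,a)\ge(r+PW_k)(x,a)$. Otherwise, consider the last round in which the value at $x$ decreased. Since $W$ decreases and $n$ increases over rounds, (8) gives
$$W_k(x)\ge(r+PW_k)(x,a)+\frac{2\sigma}{n_{k+1}(x)+\sigma}\qquad\text{for all }a.\tag{9}$$
This proves the first claim.

The second claim is clear at cells where $W^\circ=W_0$, because $W_0\ge V^*+1$. This covers the first phase. In a later phase, $W^\circ=W_N$, where $N$ is the last round of the previous phase. We argue by backward induction on the step. Let $x$ be a cell with $W^\circ(x)<W_0(x)$, and let $a$ be optimal at $x$. By (E2),
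$$Q^\mu(x,a)-V^\mu(x)\le\min\Big(1,\frac\sigma{n_{N+1}(x)}\Big)\le\frac{2\sigma}{n_{N+1}(x)+\sigma}.$$
The induction hypothesis and (9) now give
$$(V^*-V^\mu)(x)\le P(W^\circ-V^*)(x,a)+\frac{2\sigma}{n_{N+1}(x)+\sigma}\le(W^\circ-V^*)(x).\qquad\blacksquare$$

Define
$$\Delta_k=W_k(\rho)-V^{\pi_k}(\rho),\qquad\Gamma_k=W^\circ(\rho)-V^{\pi_k}(\rho)\ge\Delta_k.$$
For every function $W$, telescoping along a trajectory gives
$$W(\rho)-V^{\pi_k}(\rho)=\sum_xd_k(x)\big[W(x)-(r+PW)(x,\pi_k(x))\big].\tag{10}$$

**Lemma 7.** *At every step, the mean of $W_k-V^*$ under $\pi_k$ is at most $\Delta_k$, and the mean of $W^\circ-V^*$ is at most $\Gamma_k$. Moreover,*
$$\sum_xd_k(x)\,\mathrm{Var}_{Y_k}(x,\pi_k(x))\le4\Gamma_k.$$

*Proof.* For $W\in\{W_k,W^\circ\}$, the terms of (10) are nonnegative by Lemma 6. The terms from step $h$ on add up to the mean of $W-V^{\pi_k}\ge W-V^*$ at step $h$. This proves the first claim.

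For the second, note that $\sum_xd_kP(Y_k^2)\le\sum_xd_kY_k^2$ and $0\le Y_k\le2$. Hence
$$\sum_xd_k\mathrm{Var}_{Y_k}\le\sum_xd_k\big(Y_k^2-(PY_k)^2\big)\le4\sum_xd_k(Y_k-PY_k)_+.$$
By Lemma 6, $(Y_k-PY_k)_+\le W^\circ-r-PW^\circ$. Apply (10) to $W^\circ$. ∎

### B.3 Tracking a drifting distribution

**Lemma 8.** *Fix a phase and a pair $(x,a)$, and let $\mathcal K$ be its set of active rounds. Omitting $(x,a)$ from the notation,*
$$\sum_{k\in\mathcal K}\frac{d_k}G\sum_{t=1}^{2G}(F_{k,t}-\underline F_{k,t})\le\frac1{32}\sum_{k\in\mathcal K}d_k\mathrm{Var}_{Y_k}+\tilde O\Big(\frac{\sqrt{|\mathcal K|}+G}\epsilon\Big).$$

*Proof.* Let $X_k$ be the value of $GY_k$ at the next cell, and let $c_k$ be its least median. Then $c_k$ is an integer and is nondecreasing in $k$. Define a distance and a tail probability by
$$(\delta_{k,t},p_{k,t})=\begin{cases}(t-c_k,\ F_{k,t})&\text{if }t>c_k,\\(c_k-t+1,\ 1-F_{k,t})&\text{if }t\le c_k.\end{cases}$$
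A median lies within one standard deviation of the mean. Therefore
$$\sum_t\delta_{k,t}\,p_{k,t}=\sum_{j\ge1}j\,\mathbb P(|X_k-c_k|\ge j)\le\mathbb E(X_k-c_k)^2\le2G^2\,\mathrm{Var}_{Y_k}.\tag{11}$$

Fix a threshold $t$ and a power of two $z\in[2G]$. Since $c_k$ is monotone, the rounds with $z\le\delta_{k,t}<2z$ form at most two intervals, one with $t>c_k$ and one with $t\le c_k$. On each of them, $p_{k,t}$ is monotone. Let $N_{t,z}$ be the number of active rounds in these two intervals. Each round is counted for at most $2z$ thresholds, so
$$\sum_tN_{t,z}\le2z|\mathcal K|.\tag{12}$$

Cut the two intervals into pieces on which $\log(p_{k,t}+1/T)$ varies by at most $\gamma=z/(128G)$. At most $C\iota G/z$ pieces are needed. On a piece $J$,
$$F_{k,t}-F_{\min J,t}\le2\gamma\Big(p_{k,t}+\frac1T\Big)\le\frac{\delta_{k,t}\,p_{k,t}}{64G}+\frac1T.$$
For each $t$, the pieces obtained from all values of $z$ partition the phase. Apply Lemma 5 to every piece, divide by $G$, and sum over $t$ and $z$. By (11), the drift terms contribute at most
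$$\frac1{32}\sum_{k\in\mathcal K}d_k\mathrm{Var}_{Y_k}+2.$$

It remains to bound the radius terms. For a fixed $z$, Cauchy–Schwarz over the pieces bounds them by
$$\frac{\iota^3}{\epsilon G}\sum_t\bigg(\sqrt{\frac{2G}t\cdot\frac{C\iota G}z\,N_{t,z}}+\frac{2G}t\cdot\frac{C\iota G}z\bigg)\le\frac{C\iota^4}\epsilon\sum_t\bigg(\sqrt{\frac{N_{t,z}}{tz}}+\frac Gt\bigg).$$
By Cauchy–Schwarz over $t$ and (12), this is $\tilde O((\sqrt{|\mathcal K|}+G)/\epsilon)$. There are $\Lambda$ values of $z$. ∎

### B.4 The regret

**One phase.** Put $g_k=P(V^\mu-\underline V_k)\in[0,1]$. Since $\underline V_k\le V^\mu\le W^\circ$, we have $Z_k=W^\circ-\underline V_k$. Hence
$$U_k-r-PW_k=(\bar Q_k-Q^\mu)+g_k+(\bar Z_k-PZ_k)+\frac1G\sum_t(F_{k,t}-\underline F_{k,t}).$$
Evaluate this identity at $(x,\pi_k(x))$, multiply by $d_k(x)$, and sum over all cells and all rounds of the phase. At each cell, the active sets $\mathcal K_a$ of the actions are disjoint, so $\sum_a\sqrt{|\mathcal K_a|}\le\sqrt{AT}$. We bound the four terms in turn.

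- The first contributes at most $SH\iota\sigma$, by Lemma 5 with a constant sequence.
- The second contributes at most
$$\sum_k\sum_xd_k(x)(V^\mu-\underline V_k)(x)\le SH\iota\sigma.\tag{13}$$
Here we used that the next cell has law $d_k$, and then Lemma 5.
- For the third, $PZ_k$ is a constant plus the nonincreasing sequence $g_k$. Cut the phase into $O(\log T)$ intervals on which $g_k+1/T$ varies by a factor of at most $2$. The drift in Lemma 5 is then at most $g_k+1/T$. By (13), this term contributes $\tilde O(SH\sigma)$.
- The fourth contributes at most $\frac18\sum_k\Gamma_k+\tilde O(SH\sigma)$, by Lemmas 7 and 8 and the bound $AG\le2\sqrt{AT}$.

By construction, $W_k(x)\le U_k(x,\pi_k(x))+b_k(x)+1/G$. By (8), the bonuses contribute $\tilde O(SH\sigma)$. Rounding contributes at most $HT/G\le H\sigma$. Let $\Sigma_p$ be the sum of $\Delta_k$ over phase $p$. Then (10) gives
$$\Sigma_p\le\frac18\sum_{k\in\text{phase }p}\Gamma_k+E,\qquad1\le E=\tilde O(SH\sigma).$$

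**All phases.** For every round $j$ of phase $p-1$, we have $(W^\circ-V^*)(\rho)\le\Delta_j$. Also $(V^*-V^{\pi_k})(\rho)\le\Delta_k$, so $\Gamma_k\le\Delta_j+\Delta_k$. Phase $p$ is twice as long as phase $p-1$. Averaging over $j$ gives
$$\sum_{k\in\text{phase }p}\Gamma_k\le\Sigma_p+2\Sigma_{p-1}.$$
Hence $\Sigma_p\le\frac27\Sigma_{p-1}+\frac87E$. Since $\Sigma_0\le2$, induction gives $\Sigma_p\le2E$ for all $p$. Summing over phases,
$$\sum_{k<T}\Delta_k\le\sum_{k<T}\Gamma_k=\tilde O(SH\sigma).\tag{14}$$

**The episodes actually played.** We bound the regret of each episode, averaged over its fresh random draws.

In sweeps 1 and 2, switching from $\pi_k$ to $\mu$ adds at most the mean of $V^*-V^\mu$ at the switching step. By Lemmas 6 and 7, the regret of such an episode is at most $2\Gamma_k$.

In sweeps 3 and 4, the regret is at most $\Gamma_k$ plus the probability of a signal. This probability is half the mean of $Z_k$ or $Y_k$ at step $h+1$. By Lemma 6,
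$$Y_k\le W^\circ-V^*,\qquad Z_k\le2(W^\circ-V^*)+(V^\mu-\underline V_k).$$
By Lemma 7, (13) and (14), the total regret of all exploration rounds is $\tilde O(SH^2\sigma)$.

In a training stage, fix $h$ and let $\mu$ be the reference that the stage produces. The $N$ episodes that switch at step $h$ have total regret at most
$$\sum_{j=1}^N\Big((V^*-V^{\pi_j})(\rho)+\sum_sd_j(h,s)\,(V^*-V^\mu)(h,s)\Big)\le2\sum_{j=1}^N\Delta_j.$$
Here we used $V^*-V^\mu\le W_N-V^*\le W_j-V^*$ and Lemma 7. Summing over $h$ and over phases gives $\tilde O(SH^2\sigma)$ again.

Multiplying by $H$ restores the reward scale. Since $T\le4K/H$, the regret is
$$\tilde O(SH^3\sigma)=\tilde O\big(H^{5/2}S\sqrt{AK}/\epsilon\big).\qquad\blacksquare$$

## C Proof of Corollary 3

For the first bound, let $\ell=\lceil\log_2H\rceil$. Run Algorithm 1 on the first $H-\ell$ steps of the MDP, and let the last $\ell$ actions of each policy spell the intended step $h$ in binary. The single mechanism reads $h$ from these actions and applies $\mathcal M_h$ to the truncated trajectory. Its output is always the OUE of a one-hot vector of length $4S$, so it is $\epsilon$-LDP. The last $\ell$ steps add at most $\ell K$ to the regret.

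For the second bound, we may assume $K\ge H$. The single mechanism draws $J$ uniformly from $[H]$ and returns $(J,\mathcal M_J(\tau))$. Simulate Algorithm 1 for $K'=\lceil2K/H\rceil$ episodes. Repeat each of its policies until $J$ equals the intended step, and keep only that last message.

The number of repetitions has mean $H$ and is independent of the simulated run. The simulation therefore has expected regret
$$H\cdot\tilde O\big(H^{5/2}S\sqrt{AK'}/\epsilon\big)=\tilde O\big(H^3S\sqrt{AK}/\epsilon\big).$$
By a Chernoff bound, it ends before episode $K$ with probability at most $e^{-K/(3H)}$. Playing arbitrarily afterwards costs at most $HKe^{-K/(3H)}\le2H^2$. ∎
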